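# Strategic Timed CTL\*: Memoryless and Perfect Recall Strategies under Finite Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Arias, Jamroga, Penczek, Petrucci and Sidoruk proved that model checking Strategic Timed CTL (STCTL) is PSPACE-complete for memoryless strategies, and stated that it is undecidable for perfect recall. Their strategies observe discrete states but not clocks. We show that for these strategies, with perfect information and perfect recall, the problem is in fact decidable and 2EXPTIME-complete.

We extend both bounds to a strictly more expressive logic, STCTL\*, whose temporal operators can be nested provided that the nested intervals are not punctual. The bounds are unchanged if nested two-sided intervals are written in unary. In binary, the problems become EXPSPACE-complete and 3EXPTIME-complete.

Decidability persists when agents have finitely many observations of the clocks. For perfect recall, this assumes that the observations within each coalition are linearly ordered by refinement. With exact clock values, STCTL is undecidable even for memoryless strategies.

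## 1 Introduction

Strategic Timed CTL [1] combines the coalition modality of ATL [4] with the path quantifiers and deadlines of TCTL. Its formulas say that a group of agents has a strategy under which a timed system satisfies a branching-time specification. Strategies have perfect (I) or imperfect (i) information, and have perfect recall (R) or are memoryless (r). In all four cases they are functions of discrete states. Arias et al. [1] prove that model checking is PSPACE-complete for ir and Ir, and state that it is undecidable for iR and IR. They leave STCTL\* and timed strategies for future work.

In this paper we enlarge the decidable part of this classification in both the strategies and the logic. We prove that STCTL$_{\rm IR}$ is **decidable and 2EXPTIME-complete**, which refutes the undecidability statement for IR in [1, Sec. 4.6]. Hardness holds for a fixed safety formula and two clocks.

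We then define STCTL\*, which allows nested temporal operators with non-punctual intervals. If nested two-sided intervals are written in unary, it is PSPACE-complete for ir and Ir, and 2EXPTIME-complete for IR. If they are written in binary, each complexity rises by exactly one exponential.

Our algorithms also handle finitely many clock observations and, for perfect recall, hierarchical imperfect information. Finally, we show that exact clock readings make even the memoryless problem undecidable.

**Related Work.** The undecidability argument for IR in [1] appeals to the TCTL games of Faella, La Torre and Murano [15]. Strategies in those games are timed and those of [1] are not, so the reduction does not apply. With timed strategies, realisability of the linear-time logic MITL is also undecidable [13], whereas an extension of timed ATL containing ATL\* is decidable [10].

The closest positive results concern a single controller with a linear-time objective. Control under partial observation with fixed granularity is 2EXPTIME-complete [7], and MITL synthesis with fixed resources has a triply exponential algorithm [8]. Finite sets of clock observations appear in [11]. Peter and Finkbeiner [21] study clockless controllers and obtain PSPACE-completeness when their size is bounded. Here we treat coalitions, and specifications that nest both path quantifiers under one strategy.

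Our tools come from earlier work: regions [2], the translation of MITL to automata [3] in its compositional form [18, 9], alternating automata for branching time [17], the elimination of hierarchically informed agents [16, 6], and Reif's use of hidden moves to check a computation [22].

**Outline.** Sec. 2 gives the syntax and the models, and Sec. 3 the semantics. Sec. 4 contains the complexity results. Sec. 5 compares expressive power, Sec. 6 treats asynchronous systems, and Sec. 7 concludes.

## 2 Reasoning about Strategies and Nested Deadlines

### 2.1 Syntax of STCTL\* and its Fragments

Let $p$ range over propositions, $A$ over sets of agents, and $I$ over non-empty intervals of $\mathbb R_{\ge0}$ with endpoints in $\mathbb N\cup\{\infty\}$. The grammar is

$$
\begin{aligned}
\varphi&::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle A\rangle\!\rangle\gamma,\\
\gamma&::=\varphi\mid\neg\gamma\mid\gamma\wedge\gamma\mid\exists\psi,\\
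\psi&::=\gamma\mid\neg\psi\mid\psi\wedge\psi\mid \mathsf X\psi\mid\psi\,\mathsf U_I\,\psi .
\end{aligned}
$$

We put $\forall\psi=\neg\exists\neg\psi$, $a\,\mathsf R_I\,b=\neg(\neg a\,\mathsf U_I\neg b)$, $\mathsf F_Ia=\mathit{true}\,\mathsf U_I\,a$ and $\mathsf G_Ia=\mathit{false}\,\mathsf R_I\,a$. The interval $[0,\infty)$ is omitted.

An occurrence of a temporal operator is *inner* if it lies in the scope of another one, with no path quantifier between them. Otherwise it is *outer*.

- **STCTL\*** consists of the formulas $\varphi$ in which no inner operator has a punctual interval, that is, an interval $[l,l]$ with $l>0$.
- **STCTL** is the fragment in which each path quantifier is applied to a single temporal operator with $\gamma$-formulas as arguments. It has no inner operators, so its intervals are unrestricted.

Punctual inner intervals are excluded because they give MTL, which is undecidable over infinite timed words [20].

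An interval is *two-sided* if it is neither downward nor upward closed in $\mathbb R_{\ge0}$. The *width* $w$ of a formula is the largest endpoint of an inner two-sided interval, or $0$ if there is none. Let $n$ be the size of the model and formula together, with constants in binary. The *binary convention* measures the input by $n$, and the *unary convention* by $n+w$. The two coincide on STCTL.

### 2.2 Continuous Time Models

A *clock constraint* is a conjunction of comparisons $x\sim c$ and $x-y\sim c$, where $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$.

**Definition 2.1 (Model).** A model $M$ consists of:

- finitely many agents $i$, each with a finite set $Act_i$ of actions;
- a finite set $S$ of states with an initial state $\iota$, where each $s\in S$ is a tuple of local states $s^i$;
- protocols, giving each agent a non-empty set of permitted actions in each local state;
- a finite non-empty set $\mathcal X$ of clocks;
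- for each state, a set of propositions and a clock constraint, its *invariant*;
- a finite set of edges $(s,\alpha,g,Y,s')$, where $\alpha$ is a joint action permitted at $s$, the guard $g$ is a clock constraint, and $Y\subseteq\mathcal X$.

This covers the continuous time models of [1]. There the target of an edge is a function of its other components. That is no restriction, since guards can be padded with redundant conjuncts.

A *concrete state* is a pair $q=(s,v)$ with $v\in\mathbb R_{\ge0}^{\mathcal X}$. A *delay* $\delta\ge0$ leads to $(s,v+\delta)$. An edge $(s,\alpha,g,Y,s')$ with $v\models g$ gives an *$\alpha$-step* to $(s',v[Y:=0])$. In both cases the source and the target must satisfy their invariants.

An *execution* from $q_0$ is an infinite sequence
$$q_0\xrightarrow{\delta_0}q_1\xrightarrow{\alpha_0}q_2\xrightarrow{\delta_1}q_3\xrightarrow{\alpha_1}\cdots .$$
We write $\tau_j$ for the total delay before position $j$. As in [1], time need not diverge. Divergence can be imposed by the path formula $\mathsf G\mathsf F_{[1,\infty)}\mathit{true}$.

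## 3 Semantics of the Logic

### 3.1 Observations and Strategies

Each agent $i$ has an *observation function* $obs_i$ from concrete states to a finite set $O_i$. The input lists the elements of $O_i$ and describes the preimage of each by a Boolean combination of states and clock constraints. An observation must determine the agent's permitted actions.

An *R-strategy* of $i$ is a function $O_i^+\to Act_i$ whose value is permitted at the last observation. It is an *r-strategy* if it depends only on that observation. The four types of [1] are special cases:

- IR and Ir take $obs_i(s,v)=s$;
- iR and ir take $obs_i(s,v)=s^i$.

The histories of [1] list past states twice, which adds no information.

A coalition *has $k$ levels* if it splits into groups $A_1,\dots,A_k$ such that the members of $A_j$ share an observation function $obs^j$, and $obs^{j+1}=f_j\circ obs^j$ for some maps $f_j$. Under perfect information every coalition has one level. So does any coalition with at most one member.

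Fix a coalition $A$ and let $obs_A=(obs_i)_{i\in A}$. A *history* is a finite word $h$ of values of $obs_A$. Along an execution it grows by
$$h_0=h,\qquad h_{2j+1}=h_{2j},\qquad h_{2j+2}=h_{2j+1}\cdot obs_A(q_{2j+1}).$$
For a joint strategy $\sigma$ of $A$, the *outcome* $out(\sigma,h,q)$ is the set of executions from $q$ in which each $\alpha_j$ agrees on $A$ with $\sigma(h_{2j+2})$.

### 3.2 Semantics of STCTL\*

Propositions and Boolean connectives are interpreted as usual. The other clauses are as follows, where $\pi\in out(\sigma,h,q)$.

- $q\models\langle\!\langle A\rangle\!\rangle\gamma$ iff $(\sigma,\varepsilon,q)\models\gamma$ for some joint strategy $\sigma$ of $A$.
- $(\sigma,h,q)\models\varphi$ iff $q\models\varphi$.
- $(\sigma,h,q)\models\exists\psi$ iff $\pi,0\models\psi$ for some $\pi\in out(\sigma,h,q)$.
- $\pi,j\models\gamma$ iff $(\sigma,h_j,q_j)\models\gamma$.
- $\pi,j\models\mathsf X\psi$ iff $\pi,j+1\models\psi$.
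- $\pi,k\models a\,\mathsf U_I\,b$ iff for some $j\ge k$ we have $\tau_j-\tau_k\in I$, $\pi,j\models b$, and $\pi,j'\models a$ for all $k\le j'<j$.

Model checking asks whether $(\iota,\mathbf 0)\models\varphi$. The operator $\mathsf X$, which [1] interprets only on untimed models, refers here to the next position.

The fourth clause passes the history on to nested path quantifiers. Read literally, Definition 3.4 of [1] restarts the strategy instead, which amounts to using $(\sigma,\varepsilon,q_j)$. We call this the *restart reading*. **All our results hold under both readings.** The readings agree for memoryless strategies and for formulas with a single path quantifier, so only the upper bound for perfect recall needs a separate argument.

## 4 Model Checking Results

Secs. 4.1 and 4.2 prepare the upper bounds, and Sec. 4.3 the lower bounds. The theorems follow in Secs. 4.4–4.6, and Table 1 collects the bounds for the strategy types of [1].

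### 4.1 From Path Formulas to Automata

Regard the maximal $\gamma$-subformulas of a path formula $\psi$ as its *atoms*. A *timed word* is a sequence $(\lambda_j,\tau_j)_{j\ge0}$, where $\lambda_j$ is a set of atoms and $0=\tau_0\le\tau_1\le\cdots$.

A *timed Büchi automaton* starts in its initial state with all clocks at zero. At each position it reads the letter, tests a clock constraint and resets some clocks. A run is accepting if it visits accepting states infinitely often.

The next lemma adapts the translations of [3, 18, 9]. We prove it because we need it for all timed words, including those in which time converges.

**Lemma 4.1.** For every STCTL\* path formula $\psi$, some timed Büchi automaton $\mathcal B_\psi$ accepts exactly the timed words that satisfy $\psi$ at position $0$. The number of its clocks, the length of the codes of its states and transitions, and the time needed to recognise these codes are polynomial in $|\psi|+w$.

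*Proof.* Formulas are stored with shared subformulas, keeping inner and outer occurrences apart.

*Step 1: removing inner two-sided intervals.* Let $P=w+1$. Cut the word into blocks. The first starts at position $0$, and each further block starts at the first position at least one time unit after the start of the previous block.

For $i<P$, a clock $y_i$ is reset at the start of every block whose number is $i$ modulo $P$. A new atom $in_i$ marks the positions of those blocks. For an inner two-sided interval $I$ with endpoints $l<u$, a new atom $e_i$ says that $y_i<l+1$, after any reset at the current position. The automaton computes these atoms deterministically.

Let $I^\uparrow$ and $I^\downarrow$ be the upward and downward closures of $I$. We claim that
$$a\,\mathsf U_I\,b\ \equiv\ \bigvee_{i<P}\Big(in_i\wedge\big[(a\wedge e_i)\,\mathsf U_{I^\uparrow}(b\wedge e_i)\ \vee\ a\,\mathsf U_{I^\downarrow}(b\wedge\neg e_i)\big]\Big).$$

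Let $in_i$ hold at position $k$, whose block starts at time $t$. Thus $t\le\tau_k<t+1$. Call $j\ge k$ *early* if $\tau_j<t+l+1$, and *late* otherwise. An early $j$ has $\tau_j-\tau_k<u$, and a late $j$ has $\tau_j-\tau_k>l$.

Before $y_i$ is reset again, some block must start at a time at least $t+P-1\ge t+l+1$. Hence $e_i$ holds throughout $[k,j]$ iff $j$ is early. So the first until says that $a\,\mathsf U_I\,b$ has an early witness.

If $\tau_j-\tau_k\in I^\downarrow$, then $\tau_j<t+P$, so $y_i$ has not been reset again. Thus $\neg e_i$ holds at $j$ iff $j$ is late, and the second until says that there is a late witness. This proves the claim. Each replacement adds $O(P)$ subformulas.

*Step 2: normal form.* Push negations to the atoms, using $\mathsf R_I$. Consider an inner $a\,\mathsf U_I\,b$ with $I$ upward closed and $0\notin I$. With $J=\mathbb R_{\ge0}\setminus I$, replace it by
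$$\mathsf G_J\big(a\wedge\mathsf X(a\,\mathsf U\,b)\big)\wedge\mathsf F_I\,\mathit{true}.$$
The original implies this formula because all positions at a distance in $J$ precede its witness. Conversely, $\mathsf F_I\,\mathit{true}$ ensures that there is a last position at a distance in $J$, and $\mathsf X(a\,\mathsf U\,b)$ there supplies a witness.

*Step 3: checking guesses.* At each position the automaton guesses a set of *flagged* subformulas. It flags $\psi$ at position $0$, and flags outer operators nowhere else. Flags of literals, $\wedge$, $\vee$ and $\mathsf X$ are checked locally.

Every other subformula has a tester with one clock. The tester checks that the subformula holds wherever it is flagged, reading its arguments $a,b$ as their flags.

- **Outer $\mathsf U_I$ or $\mathsf R_I$.** The clock is never reset. For $\mathsf U_I$, guess and check the witness. For $\mathsf R_I$, require $b$ whenever the clock is in $I$, up to and including the first $a$.

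- **Inner $a\,\mathsf U_I\,b$, with $I$ downward closed.** The best witness for a flagged position is the first $b$ at or after it. The position *waits* up to and including that $b$. Start the clock at the oldest waiting position. While some position waits, require $a\vee b$ and that the clock is in $I$. Infinitely often, no position may be left waiting.

- **Inner $a\,\mathsf R_I\,b$.** A flagged position is *active* up to and including the first $a$ at or after it, so all active positions expire together. We need $b$ whenever the distance from some active position is in $I$. It suffices to time the newest active position if $I$ is downward closed, and the oldest if $I$ is upward closed.

- **Inner $\mathsf F_I\,\mathit{true}$, with $I$ upward closed.** The positions satisfying this formula form an initial segment. Guess whether it is flagged never, finitely often or infinitely often. In the first case, check that no flag occurs. In the second, guess the last flag, check that it is the last, and start the clock there and wait for it to enter $I$. In the third, all positions must satisfy the formula. Check this by starting the clock and waiting for it to enter $I$, infinitely many times.

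Take the product of the testers and merge their Büchi conditions with a counter. In an accepting run every flagged subformula is true, by induction and monotonicity. Conversely, if $\psi$ holds, flagging exactly the true subformulas (outer ones only at position $0$) gives an accepting run. There are $O(|\psi|P)$ subformulas, which yields the size bounds. ∎

### 4.2 Regions under a Fixed Strategy

Let $c$ bound the constants in the model, the observations and the automata $\mathcal B_\psi$. Adjoin to any set of clocks a symbol $x_0$ whose value is always zero. Write $v\approx v'$ if $v$ and $v'$ satisfy the same comparisons $x-y\sim d$ for integers $|d|\le c$.

The classes of $\approx$ are the *regions*, a variant of those in [2]. A region is described by polynomially many linear inequalities, and it determines the truth of all guards and invariants.

**Lemma 4.2.** Let $v\approx v'$. Then $v[Y:=0]\approx v'[Y:=0]$ for every $Y$. Moreover, for every $\delta\ge0$ there is $\delta'\ge0$ with $v+\delta\approx v'+\delta'$.

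*Proof.* A reset has the effect of replacing the clocks of $Y$ by $x_0$ in all differences. This gives the first claim.

For the second, consider the numbers $d-v(x)$ with $0\le d\le c$, allowing $x=x_0$. They are ordered in the same way as the numbers $d-v'(x)$. So some increasing bijection of $\mathbb R$ maps each $d-v(x)$ to $d-v'(x)$, and in particular fixes $0$. Let $\delta'$ be the image of $\delta$. Then $v(x)+\delta\sim d$ iff $v'(x)+\delta'\sim d$. Differences of proper clocks are unaffected by delays. ∎

The *abstract state* $[q]$ of $q=(s,v)$ consists of $s$ and the region of $v$. It determines all observations.

For a path formula $\psi$, define a finite graph $G_\psi$. A vertex is a tuple $u=(f,s,\theta,\beta)$, where $f\in\{0,1\}$, $s\in S$, $\beta$ is a state of $\mathcal B_\psi$, and $\theta$ is a region over the clocks of $M$ and $\mathcal B_\psi$ together. We write $[u]$ for its abstract state. It is *accepting* if $\beta$ is.

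There is an edge from $u$ to $(1-f,s',\theta',\beta')$ if, from some valuation in $\theta$, the following two moves lead to $s'$, $\beta'$ and a valuation in $\theta'$:

1. $\mathcal B_\psi$ takes a transition from $\beta$, reading a letter $\lambda$.
2. If $f=0$, then $M$ makes a delay, during which all clocks advance. If $f=1$, then $M$ makes an $\alpha$-step.

The edge is labelled by $\lambda$ and, if $f=1$, by $\alpha$. By Lemma 4.2, an edge can be realised from *every* valuation in $\theta$. For an abstract state $\rho$, let $init_\psi(\rho)$ be the vertex over $\rho$ with $f=0$ and with $\mathcal B_\psi$ in its initial configuration.

Given a history $h_0=h$ and an infinite path $u_0u_1\cdots$, obtain $h_{j+1}$ from $h_j$ by appending $obs_A(u_j)$ if $u_j$ has $f=1$, and by leaving it unchanged otherwise. The path is *good for $(\sigma,h)$* if:

- **(G1)** it visits accepting vertices infinitely often;
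- **(G2)** the action on its $j$-th edge, if any, agrees on $A$ with $\sigma(h_{j+1})$;
- **(G3)** the letter on its $j$-th edge is the set of atoms true at $(\sigma,h_j,[u_j])$.

Under the restart reading, (G3) has $\varepsilon$ in place of $h_j$. The next lemma shows, by induction, that (G3) is well defined.

**Lemma 4.3.** For every R-strategy $\sigma$, the truth of a formula at $(\sigma,h,q)$ depends on $q$ only through $[q]$. Moreover, $(\sigma,h,q)\models\exists\psi$ iff $G_\psi$ has a path from $init_\psi([q])$ that is good for $(\sigma,h)$.

*Proof.* We use induction on the formula, for all coalitions, strategies and histories at once. Propositions, Boolean connectives and $\langle\!\langle A\rangle\!\rangle$ are immediate. For $\exists\psi$, the first claim follows from the second.

Suppose that $\pi\in out(\sigma,h,q)$ satisfies $\psi$. Label its positions with the true atoms. By Lemma 4.1, $\mathcal B_\psi$ has an accepting run on the resulting timed word. Taking regions along $\pi$ and this run gives a good path.

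Conversely, realise a good path edge by edge, starting from $q$. This gives an execution $\pi$ and a run of $\mathcal B_\psi$. Observations are constant on abstract states, so $\pi$ has the same histories as the path. By (G2), $\pi\in out(\sigma,h,q)$. By (G3) and the induction hypothesis, the run reads the true atoms. By (G1) it accepts, so $\pi$ satisfies $\psi$. ∎

The lemma places no bound on the memory of $\sigma$. It needs only that $\sigma$ cannot distinguish valuations within a region.

### 4.3 A Game for the Lower Bounds

Fix an alternating Turing machine, an input of length $\ell\ge1$, and a number $N>\ell+1$. Assume that every branch halts and stays within the first $N-1$ tape cells. Each non-halting configuration has two moves, numbered $0$ and $1$, and each move shifts the head.

A *cell* is a tape symbol, a *head* (a control state paired with a tape symbol), or the separator $\#$. A *letter* is a cell paired with a bit. The bit of a head selects its move.

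Two agents write letters $a_0a_1\cdots$ in rounds. In round $j$, agent 1 names a cell $c_j$, and both agents name a bit. The letter $a_j$ takes the bit of agent 2 if $c_j$ is a universal head, and the bit of agent 1 otherwise. The protocol forces $c_0\cdots c_\ell$ to be $\#$ followed by the initial configuration. Agent 1 must then write blanks until it chooses to write $\#$, after which it is unrestricted.

The *window* of round $j$ is $W_j=(a_{j-2},a_{j-1},a_j)$, where letters with negative indices are blank. Let $next(W)$ be the content of the middle cell after one machine step. Separators and halting heads stay unchanged, and on other windows with several heads $next$ is arbitrary.

A window is *fatal* if it contains a rejecting head, or a head together with an adjacent $\#$ onto which it moves. A play is *sound* if no window is fatal and
$$c_{j+N-1}=next(W_j)\quad\text{for all }j\ge0.\tag{1}$$
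A *game state* consists of the last window and the stage of the protocol. For a fixed machine there are $O(\ell)$ game states.

**Lemma 4.4.** The machine accepts iff agent 1 has a strategy, depending on the previous letters, all of whose plays are sound.

*Proof.* If the machine accepts, agent 1 writes successive configurations, each padded to length $N-1$ and preceded by $\#$. It chooses accepting moves at existential heads and repeats the final configuration forever. All these plays are sound.

Conversely, consider a sound play. By (1), $c_N=\#$. Let $N'\le N$ be the least positive index with $c_{N'}=\#$. Then $c_{tN}=c_{tN+N'}=\#$ for all $t$.

By induction on $t$, the cells between these two separators form the $t$-th configuration of a branch of the machine. For $t=0$ this follows from the protocol. For the step, use (1): windows centred on these cells do not extend beyond the separators, and the head never moves onto a separator. None of these configurations is rejecting.

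Agent 2 can choose either move at each universal head of this segment, playing $0$ in all other rounds. The existential moves depend only on earlier letters. So a strategy whose plays are all sound yields an accepting computation tree. ∎

**Lemma 4.5.** The following hold on models with two agents and two clocks.

1. For IR and iR, model checking the fixed formula $\langle\!\langle1\rangle\!\rangle\forall\mathsf G\neg\mathit{bad}$ is 2EXPTIME-hard.
2. For IR and iR, model checking STCTL\* under the binary convention is 3EXPTIME-hard, even with one-agent coalitions.
3. For ir and Ir, model checking STCTL\* under the binary convention is EXPSPACE-hard.

*Proof.* In each model, agent 1 owns the states and the clocks $x,y$. Agent 2 has one local state and the actions $0,1$. Thus perfect and imperfect information coincide for agent 1. The state $\mathit{bad}$ has an unconstrained self-loop. We use that alternating exponential space is 2EXPTIME, and alternating doubly exponential space is 3EXPTIME [12].

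*Part 1.* Take $N=2^{p(\ell)}+1$ for a suitable polynomial $p$. Identify the cells with $0,\dots,m-1$, and put $K=(N-1)m$. Each game state $z$, with window $W$, gives two model states.

- In $\mathit{play}_z$ the invariant is $x\le m$. At $x=m$ a round is played and $x$ is reset. Let $c$ be the cell named and $z'$ the new game state. The target is $\mathit{bad}$ if the new window is fatal or $y\in[K-m+1,K]\setminus\{K-c\}$. Otherwise it is $\mathit{audit}_{z'}$. Five interval guards on $y$ suffice for this case distinction.
- In $\mathit{audit}_z$ the invariant is $x\le next(W)$. At $x=next(W)$ the model moves to $\mathit{play}_z$, resetting $y$ iff agent 2 plays $1$.

The initial state waits until $x=K+1$, resets $x$, and enters the first play state. So $y>K$ in all rounds before its first reset. The model has polynomial size, and every finite sequence of rounds extends to an execution.

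Rounds are $m$ time units apart. If $y$ was last reset in the audit following round $j$, then in round $j'$
$$y=(j'-j)m-next(W_j).$$
This value lies in $[K-m+1,K]$ iff $j'=j+N-1$. In that case it equals $K-c_{j'}$ iff (1) holds for $j$.

Until $\mathit{bad}$ is reached, the sequence of states and the sequence of letters determine each other. In particular, agent 1 does not see the resets, and its strategies in the model are its strategies in the game.

If all plays of a strategy are sound, no execution reaches $\mathit{bad}$. Otherwise, follow an unsound play up to its first violation. A fatal window leads to $\mathit{bad}$ directly. A failure of (1) for $j$ leads there when $y$ is reset only after round $j$. Lemma 4.4 completes the reduction.

*Part 2.* Take $L=2^{p(\ell)}$ and $N=2^L$. A round is now played in zero time in a state labelled $\mathit{new}$, and fatal windows lead to $\mathit{bad}$. It is followed by $L$ slots of three time units each. Clock $x$ measures the slot, and clock $y$ detects when $3L$ units have passed and the next round is due.

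Each slot visits three states, labelled $\mathit{tick}$, $\mathit{wait}$ and $\mathit{rest}$. The first is left at $x=0$. The second is left at $x=0$ or $x=2$, as agent 2 chooses. The third is left at $x=3$.

Slot states remember the game state. The first tick after round $j$ is a separate state, which also has the labels $\mathit{top}$, $\mathit{got}_{c_j}$ and $\mathit{exp}_{next(W_j)}$. The model has polynomial size.

The time spent in $\mathit{wait}$ encodes a bit that a formula can read but agent 1 cannot. Define
$$
\begin{aligned}
\mathit{one}&=\mathsf F_{[0,1]}\mathit{rest}, &
\mathit{Zero}&=(\mathit{tick}\to\neg\mathit{one})\,\mathsf U\,\mathit{new},\\
\mathit{Full}&=(\mathit{tick}\to\mathit{one})\,\mathsf U\,\mathit{new}, &
\mathit{Carry}&=\mathit{tick}\,\mathsf U\,(\neg\mathit{tick}\wedge\mathit{Full}),
\end{aligned}
$$
$$
\begin{aligned}
\mathit{Inc}&=\mathsf G\Big(\mathit{tick}\to\big(\mathsf F_{(3L-1,\,3L+1)}(\mathit{tick}\wedge\mathit{one})\leftrightarrow(\mathit{one}\leftrightarrow\neg\mathit{Carry})\big)\Big),\\
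\mathit{Audit}&=\bigwedge_c\mathsf G\Big((\mathit{top}\wedge\mathit{Zero}\wedge\mathit{exp}_c)\to\big(\neg(\mathit{top}\wedge\mathit{Full})\big)\,\mathsf U\,(\mathit{top}\wedge\mathit{Full}\wedge\mathit{got}_c)\Big).
\end{aligned}
$$

Consider an execution that avoids $\mathit{bad}$. Read the $L$ hidden bits following each round as a number, most significant bit first. At a tick, $\mathit{Carry}$ says that all later bits of this number are $1$. Ticks occur at multiples of $3$, so the interval $(3L-1,3L+1)$ selects the same bit of the next number. Hence $\mathit{Inc}$ says that the number increases by one modulo $N$ in each round.

Given $\mathit{Inc}$, the formula $\mathit{Audit}$ asserts (1) for every round $j$ whose number is $0$. The hidden bits do not affect the sequence of states, and the first number is arbitrary. So for every play without fatal windows and every $j$, some execution following that play satisfies $\mathit{Inc}$ and tests $j$. By Lemma 4.4, the machine accepts iff
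$$\langle\!\langle1\rangle\!\rangle\forall\big(\mathsf G\neg\mathit{bad}\wedge(\mathit{Inc}\to\mathit{Audit})\big)$$
holds.

*Part 3.* Take an exponential-space machine without universal states, $N=2^{p(\ell)}+1$, and the model of Part 2 with $L=1$. Agent 2 has no influence on the letters, so the machine accepts iff a sound play exists. This is expressed by
$$\langle\!\langle\emptyset\rangle\!\rangle\exists\mathsf G\Big(\neg\mathit{bad}\wedge\bigwedge_c\big((\mathit{top}\wedge\mathit{exp}_c)\to\mathsf F_{(3N-4,\,3N-2)}(\mathit{top}\wedge\mathit{got}_c)\big)\Big).\qquad∎$$

### 4.4 Model Checking STCTL\* with r-Strategies

For a memoryless strategy, (G2) and (G3) do not depend on the history. They are conditions on single edges.

**Algorithm 1** (evaluating a formula at an abstract state $\rho$, under a strategy $\sigma$).

- Evaluate propositions and Boolean connectives directly.
- For $\langle\!\langle A\rangle\!\rangle\gamma$, enumerate the joint r-strategies of $A$ and evaluate $\gamma$ under each.
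- For $\exists\psi$, search $G_\psi$ for an accepting vertex that is reachable from $init_\psi(\rho)$ and lies on a cycle. Use only edges satisfying (G2) and (G3), and test (G3) recursively.

**Theorem 4.6.** For r-strategies with any finite observations, STCTL\* model checking is decidable in space polynomial in $n+w$. For ir and Ir, it is PSPACE-complete under the unary convention and EXPSPACE-complete under the binary convention.

*Proof.* Algorithm 1 is correct by Lemma 4.3. Strategies and vertices have codes of length polynomial in $n+w$. An edge of $G_\psi$ is tested by enumerating transitions and solving a system of linear inequalities. By Savitch's theorem, each graph search therefore takes polynomial space apart from its recursive calls. The recursion has depth at most $|\varphi|$.

PSPACE-hardness is inherited from STCTL [1, Sec. 4.5]. EXPSPACE-hardness is Lemma 4.5(3). ∎

### 4.5 Model Checking STCTL\* with R-Strategies

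A perfect recall strategy is a labelling of the tree of histories. We show that the labellings satisfying a formula form a regular tree language.

A *$\Sigma$-labelled $D$-tree* is a map $t:D^*\to\Sigma$. An *alternating parity automaton* assigns to each state a priority, and to each state $p$ and label $a$ a positive Boolean formula $\Delta(p,a)$. The variables of this formula are pairs $(d,p')$ with $d\in D\cup\{\varepsilon\}$.

Acceptance is defined by a game. Verifier resolves disjunctions, Refuter resolves conjunctions, and $(d,p')$ moves from node $h$ to node $hd$ in state $p'$. Verifier wins at $\mathit{true}$, and wins an infinite play if the greatest priority seen infinitely often is even. The *size* of an automaton counts its states, priorities, directions, labels and transition formulas.

We use the simulation theorem [19], in the form that permits $\varepsilon$-moves [23]. Given an automaton of size $m$, one can construct an equivalent nondeterministic parity tree automaton, and decide emptiness, in time $2^{\mathrm{poly}(m)}$.

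**Algorithm 2.** Process the subformulas $\langle\!\langle A\rangle\!\rangle\gamma$ from the innermost outwards. For each abstract state $\rho_0$:

- Build an automaton for the strategy trees that satisfy $\gamma$ at $\rho_0$.
- Eliminate the levels of $A$, starting with the best informed.
- Test emptiness and record the answer.

**Theorem 4.7.** Fix $k\ge1$. For R-strategies with finite observations, and formulas whose coalitions have at most $k$ levels, STCTL\* model checking is decidable in time $(k+1)$-fold exponential in a polynomial of $n+w$.

*Proof.* Consider $\langle\!\langle A\rangle\!\rangle\gamma$, and assume that the strategic subformulas of $\gamma$ have been evaluated at all abstract states. We treat them as propositions.

*Strategies as trees.* Let $D_j$ be the set of observations of level $j$, and let $\Sigma_j=\prod_{i\in A_j}Act_i$. Since $obs^1$ determines $obs_A$, histories are words over $D_1$.

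A $(\Sigma_1\times\dots\times\Sigma_k)$-labelled $D_1$-tree $t$ defines a joint strategy $\sigma_t$ in which, for now, every member observes $obs^1$. The label of a non-empty history gives the actions played there. A forbidden action is read as the least permitted one, in a fixed order.

*The automaton.* Its states are the pairs $(\gamma',\rho)$ of a subformula and an abstract state, together with the vertices and action edges of the graphs $G_\psi$. Accepting vertices have priority $2$, and the other states have priority $1$.

Each of these states $p$ also has a dual $\bar p$, whose priority is greater by one. Its transitions are obtained by exchanging $\wedge$ with $\vee$, $\mathit{true}$ with $\mathit{false}$, and every state with its dual.

At a proposition, the transition is its known truth value. Further,
$$
\begin{aligned}
\Delta((\neg\gamma',\rho),a)&=(\varepsilon,\overline{(\gamma',\rho)}),\\
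\Delta((\gamma'\wedge\gamma'',\rho),a)&=(\varepsilon,(\gamma',\rho))\wedge(\varepsilon,(\gamma'',\rho)),\\
\Delta((\exists\psi,\rho),a)&=(\varepsilon,init_\psi(\rho)),\\
\Delta(u,a)&=\bigvee_{e\text{ leaving }u}\big(check(e)\wedge go(e)\big).
\end{aligned}
$$
For an edge $e$ from $u$ to $u'$ with letter $\lambda$:

- $check(e)$ is a conjunction over the atoms $\gamma'$ of $\psi$. The conjunct is $(\varepsilon,(\gamma',[u]))$ if $\gamma'\in\lambda$, and $(\varepsilon,\overline{(\gamma',[u])})$ otherwise.
- If $e$ is a delay edge, then $go(e)=(\varepsilon,u')$.
- If $e$ carries an action $\alpha$, then $go(e)=(obs^1(u),e)$. We put $\Delta(e,a)=(\varepsilon,u')$ if $\alpha$ agrees on $A$ with the actions that $a$ denotes at $u$, and $\Delta(e,a)=\mathit{false}$ otherwise.

*Correctness.* A play switches between dual and non-dual states only on passing to a smaller subformula, hence finitely often. By determinacy of parity games, $\bar p$ accepts at a node iff $p$ does not.

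We show by induction that $(\gamma',\rho)$ accepts at $h$ iff $(\sigma_t,h,\rho)\models\gamma'$. Only $\exists\psi$ needs an argument. From $init_\psi(\rho)$, Verifier selects a path of $G_\psi$, and at its $j$-th vertex the current node is $h_j$. The edge states enforce (G2). Refuter may challenge any atom of any letter, and by induction he wins the challenge iff the letter is wrong about that atom. This enforces (G3). If he never challenges, Verifier wins iff (G1) holds. So Verifier wins iff a good path exists, and Lemma 4.3 applies.

Let $\mathcal A_1$ be this automaton with initial state $(\gamma,\rho_0)$. Its size is $2^{\mathrm{poly}(n+w)}$.

*Eliminating levels.* We follow [16]. Suppose that $\mathcal A_j$ reads $(\Sigma_j\times\dots\times\Sigma_k)$-labelled $D_j$-trees, with $j<k$. Make it nondeterministic, and let it guess the $\Sigma_j$-component of each label. This quantifies existentially over the strategies of $A_j$.

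Now obtain $\mathcal A_{j+1}$ by replacing every direction $d$ by $f_j(d)$. Its acceptance game on a $D_{j+1}$-tree $t'$ is the game of the preceding automaton on the tree $h\mapsto t'(f_j(h))$, where $f_j$ is applied letter by letter. So the remaining agents are restricted to observing $obs^{j+1}$. The replacement of forbidden actions respects this restriction, because each agent's observation determines its protocol.

Consequently, $\mathcal A_k$ is non-empty iff $\langle\!\langle A\rangle\!\rangle\gamma$ holds at $\rho_0$. Its size is $k$-fold exponential, and the emptiness test adds one exponential. Algorithm 2 performs only exponentially many such tests.

*The restart reading.* Enumerate the tables $T$ that assign a truth value to each pair $(\gamma',\rho)$. Keep those that are correct on propositions, respect the Boolean connectives, and make $(\gamma,\rho_0)$ true.

For each such table, replace $check(e)$ by the constant saying whether the letter of $e$ agrees with $T$ at $[u]$. At the root, start conjunctively in $init_\psi(\rho)$ or its dual, as $T$ prescribes, for every subformula $\exists\psi$ and every $\rho$.

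By Lemma 4.3 and induction on subformulas, this automaton accepts $t$ iff $T$ gives the truth values at $(\sigma_t,\varepsilon,\cdot)$. Use it in place of $\mathcal A_1$, and answer positively if some table succeeds. There are doubly exponentially many tables, so the time bound is unchanged. ∎

**Theorem 4.8.** For IR, and for iR with coalitions of at most one agent:

1. Model checking STCTL is 2EXPTIME-complete.
2. Model checking STCTL\* is 2EXPTIME-complete under the unary convention and 3EXPTIME-complete under the binary convention.

*Proof.* The upper bounds follow from Theorem 4.7 with $k=1$, since $w=0$ for STCTL and $w\le2^n$ in general. The lower bounds are Lemma 4.5(1) and (2). ∎

### 4.6 Model Checking STCTL with Exact Clock Readings

The finiteness of the observations cannot be dropped from Theorem 4.6. A *timed memoryless strategy* maps each concrete state to a permitted action.

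**Theorem 4.9.** Model checking STCTL with timed memoryless strategies is undecidable, even for three clocks and a single strategic operator with one agent.

*Proof.* Given a finite set of tiles and compatibility relations $\mathit{Hor}$ and $\mathit{Ver}$, it is undecidable whether $\mathbb Z^2$ can be tiled [5]. We build a model with clocks $x,y_1,y_2$, where $x$ is never reset. Agent 1 chooses tiles, and agent 2 makes all other choices between edges. Delays are unrestricted unless stated otherwise.

- From the initial state, one edge resets $y_1$ and $y_2$ and enters $\mathit{same}$.
- Another edge resets $y_1$ and enters an intermediate state. That state is left at $y_1=1$, resetting $y_2$ and entering $\mathit{shift}$.
- From $\mathit{same}$ and $\mathit{shift}$, for each $i\in\{1,2\}$, an edge resets $y_{3-i}$ and enters $\mathit{ask}_i$.
- In $\mathit{ask}_i$, agent 1 names a tile $t$. The model passes through $\mathit{ans}_{i,t}$ to a sink with a self-loop. Both $\mathit{ask}_i$ and $\mathit{ans}_{i,t}$ have the invariant $y_{3-i}\le0$.

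States are labelled by their names. A strategy gives two functions $g_1,g_2$, where $g_i(a,b)$ is the tile named in $\mathit{ask}_i$ when $x=a$ and $y_i=b$.

Put $Q^d_{i,t}=\exists\mathsf F_{[d,d]}\mathit{ans}_{i,t}$. In $\mathit{same}$ or $\mathit{shift}$, with valuation $(a,b_1,b_2)$, this formula holds iff $g_i(a+d,b_i+d)=t$. Consider
$$\langle\!\langle1\rangle\!\rangle\forall\mathsf G\Big[\Big(\mathit{same}\to\!\!\bigvee_{(t,t')\in\mathit{Ver}}\!\!(Q^0_{1,t}\wedge Q^0_{2,t}\wedge Q^1_{1,t'})\Big)\wedge\Big(\mathit{shift}\to\!\!\bigvee_{(t,t')\in\mathit{Hor}}\!\!(Q^0_{2,t}\wedge Q^0_{1,t'})\Big)\Big].$$

The valuations visited in $\mathit{same}$ are $(a,b,b)$ with $0\le b\le a$. Those visited in $\mathit{shift}$ are $(a,b+1,b)$ with $0\le b\le a-1$. So a strategy is a witness iff $g_1$ and $g_2$ are the same function $g$ on $0\le b\le a$, and
$$(g(a,b),\,g(a+1,b+1))\in\mathit{Ver},\qquad(g(a,b),\,g(a,b+1))\in\mathit{Hor}$$
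whenever the arguments lie in this domain.

Given such a $g$, place $g(a,b)$ at the point $(b-a,a)$ for all integers $0\le b\le a$. This tiles a wedge containing arbitrarily large squares, so the plane can be tiled by König's lemma. Conversely, a tiling $\mu$ of the plane gives the witness $g(a,b)=\mu(\lfloor b-a\rfloor,\lfloor a\rfloor)$. ∎

| | ir, Ir | IR, or iR with one-agent coalitions | unrestricted iR |
|---|---|---|---|
| STCTL | PSPACE [1] | **2EXPTIME** | undecidable [1] |
| STCTL\*, unary convention | **PSPACE** | **2EXPTIME** | undecidable [1] |
| STCTL\*, binary convention | **EXPSPACE** | **3EXPTIME** | undecidable [1] |

*Table 1. Complexity over continuous time models, in the size of the model and formula. All decidable entries are completeness results. Bold entries are proved in Theorems 4.6 and 4.8.*

## 5 Expressivity Results

**Proposition 5.1.** For each of ir, Ir, iR and IR, STCTL\* is strictly more expressive than STCTL, already at width $0$.

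*Proof.* STCTL is a fragment of width $0$, so it suffices to separate the logics. Turn a finite Kripke structure $K$ with a total transition relation into a model $M_K$ with the same states and edges. Give every agent a single action, and give every state the invariant $x\le0$.

Each coalition then has exactly one strategy. The executions are the paths of $K$ with each state repeated twice and all time stamps zero.

By induction, every STCTL formula agrees on these models with a CTL formula on $K$. To obtain it, erase the strategic operators and the quantified $\mathsf X$ operators, and drop the intervals containing $0$. Replace each remaining quantified until by $\mathit{false}$ and each remaining quantified release by $\mathit{true}$.

However, $\langle\!\langle\emptyset\rangle\!\rangle\exists\mathsf G\mathsf Fp$ holds in $M_K$ iff some path of $K$ visits $p$ infinitely often. No CTL formula expresses this property [14]. ∎

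## 6 The Asynchronous Case

In the asynchronous systems of [1], an edge involves only some of the agents. We represent this by letting its label $\alpha$ be a partial joint action. It agrees with a joint strategy if it does so for the coalition members taking part. As in [1], histories record an observation at every global step.

**Corollary 6.1.** Theorems 4.6–4.9 also hold for asynchronous models. Moreover, in both settings, the upper bounds for ir and those of Theorem 4.8 hold when the input is the network of agents instead of its product.

*Proof.* The algorithms use action labels only to test agreement with a strategy, so they apply unchanged.

In our hardness and undecidability constructions, agent 2 only chooses between edges. Delete it and keep all the edges. This preserves the outcomes of agent 1's strategies and leaves a one-agent system, for which the two settings coincide. PSPACE-hardness already holds for reachability in a single timed automaton [2].

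For a network, global states and edges have codes of polynomial length that can be recognised in polynomial time. An ir-strategy is a table over local states, so Algorithm 1 keeps its space bound. In Algorithm 2, the sets of states, directions and labels remain singly exponential, so $\mathcal A_1$ keeps its size bound. ∎

## 7 Conclusions and Future Work

With finite observations, regions preserve timed branching-time properties under every strategy, however much it remembers. This makes STCTL and STCTL\* decidable for the IR-strategies of [1], and yields the tight bounds of Table 1. Exact clock readings make STCTL undecidable even without memory.

We have not proved matching lower bounds in Theorem 4.7 for $k\ge2$, nor determined whether Theorem 4.9 holds with fewer clocks. Counting strategies and a symbolic implementation of Algorithm 1 are further directions.
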